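# Length-Free Sample Complexity of Transformers from Attention Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a hard-attention Transformer with $W$ real parameters, depth $L$ and context length $T$ to error $\varepsilon$ takes about $WL\log(TW)/\varepsilon$ examples, even with chain-of-thought supervision. We show that the dependence on $T$ can be removed by including the teacher's attention maps in the training examples. If each head attends to at most $k$ positions and the maps of $U$ layers are withheld, the sample complexity is $\Theta(W(L\log(kW)+U\log T)/\varepsilon)$. In particular, it is $\Theta(WL\log W/\varepsilon)$ for unique-hard attention with all maps shown. Teacher forcing is no longer optimal: it pays an additional $\Theta(W\log(T/\varepsilon)/\varepsilon)$. Showing only the attention edges that lead to the output gives no worst-case improvement, while showing all maps and all ReLU gates lowers the rate to $\Theta(W\log L/\varepsilon)$. The upper bounds hold for every architecture. The lower bounds match them when $W\ge L^2$, $T\ge kL$ and $L$ exceeds an absolute constant.

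## 1 Introduction

A Transformer (Vaswani et al., 2017) applies the same weights to a context of any length, yet the number of examples needed to learn it grows with that length. Yang, Srebro and Li (2026) showed that the worst-case VC dimension of hard-attention Transformers lies between $\Omega(WL\log(TW/L))$ and $O(WL\log(TW))$. They showed that the same rate governs learning from chains of thought (CoT), and that teacher forcing attains it. So watching the teacher write every token does not remove the factor $\log T$.

Earlier length-independent guarantees do not change this. Some restrict the norms of the weights (Trauger and Tewari, 2024). Others remove the number of generation steps from the generic CoT bound of Joshi et al. (2025); see Hanneke, Mehalel and Moran (2026), Li (2026), and Altabaa, Lafferty and Montasser (2026). These are stated through a dimension of the next-token class, and for a Transformer that dimension itself contains $\log T$.

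The lower bound of Yang et al. has a specific mechanism. Each layer uses the weights to select one of $T$ positions, and the learner never sees which one. But attention can be observed. Matching a teacher's attention maps is a common form of distillation (Jiao et al., 2020; Li et al., 2024), and annotators can mark the parts of an input that justify a label (Zaidan et al., 2007). **How many examples are needed if the learner sees where the teacher looked? Does the context length still matter, and is teacher forcing still the right rule?**

The table gives the answers for unique-hard attention, in the worst case over architectures and in the regime stated in the abstract. The extra supervision is available only during training.

| Training examples contain | $\varepsilon\,\times$ sample complexity | Source |
|---|---|---|
| Answers or CoT | $\Theta(WL\log(TW))$ | Yang et al.; Theorems 1, 2 with $U=L$ |
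| Attention edges leading to the output | $\Theta(WL\log(TW))$ | Theorem 4 |
| Maps of all but $U$ layers | $\Theta(WL\log W+WU\log T)$ | Theorems 1, 2 |
| All maps, used by teacher forcing | $\Theta(WL\log W+W\log(T/\varepsilon))$ | Theorem 3 |
| **All maps** | $\boldsymbol{\Theta(WL\log W)}$ | Theorems 1, 2 |
| All maps and ReLU gates | $\Theta(W\log L)$ | Theorem 5 |

**Learning from Attention Maps.** In Section 3 we show that, once the maps are shown, what matters is the number $k$ of positions a head attends to. The number of positions it chooses among is free. For $k=1$ the rate is that of a feed-forward ReLU network of the same size (Bartlett et al., 2019). This holds for arbitrary real weights, arbitrary fixed positional encodings, and chains of thought of any length. Each layer whose maps are withheld adds $W\log T$.

**Other Learners and Other Supervision.** In Section 4 we determine the rate of teacher forcing, which is worse than optimal by a factor that is unbounded as $T$ grows. We also show that the learner needs the attention of positions that the output never reads. Finally, we show that observing the ReLU gates makes the dependence on depth logarithmic but does not eliminate it.

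Our learner trains Transformers on random halves of the data and runs them in lockstep. Its analysis adapts the leave-one-out argument for bagging of Altabaa et al. (2026), including their idea of fixing the worst step of each example in advance. Their learner takes a plurality vote at each step, and we prove that this still pays $W\log T$ here. We instead vote on pairwise comparisons between positions, a classical device in multiclass classification (Hastie and Tibshirani, 1998). Rates independent of the number of options were known for linear scores (Daniely and Shalev-Shwartz, 2014). To count comparison patterns, we apply recursively the principle that only $W$ hypersurfaces matter at a time (Warren, 1968; Karpinski and Macintyre, 1997). The lower bounds build on bit extraction (Bartlett et al., 2019) and on the Recursive Retrieval Machine of Yang et al.

## 2 Preliminaries: Transformers and Attention Supervision

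Logarithms are base 2, $[n]=\{1,\dots,n\}$, and $[x]_+=\max(x,0)$. We write $\mathrm{bit}_i(t)$ for the coefficient of $2^i$ in the integer $t$. The constants $c,C,C_0,L_0>0$ are absolute.

### 2.1 Transformers

We use the model of Yang et al. (2026), with exact real arithmetic.

**Layers.** There are $L$ blocks, each an attention sublayer followed by a position-wise ReLU network (FFN) of constant depth. Residual connections are optional. Queries, keys and values are affine in the current states. At position $i$, head $h$ of block $\ell$ scores each position $p\le i$ by $\langle Q_i,K_p\rangle$ and averages the values over an *attended set* $M_{\ell,h,i}$. This set contains all maximizers under *average-hard* attention. It contains only the leftmost, or only the rightmost, under *unique-hard* attention. Head outputs are summed.

**Inputs and Outputs.** A *generator* adds a fixed positional encoding to trainable token embeddings. It decodes greedily for a fixed number of steps, breaking ties by a fixed order on tokens, and its last token is the answer. A *classifier* takes a sequence of vectors and outputs $\mathbf 1[w^\top H>0]$, where $H$ is the final state of the last position. We treat this as one decoding step with scores $0$ and $w^\top H$.

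Positions are numbered from 0, and there are at most $T\ge2$ of them, including generated tokens. The parameter is $\theta\in\mathbb R^W$, with $W\ge2$. The depth and the numbers of heads, of ReLU units per position, and of tokens in the vocabulary are each at most $W$.

### 2.2 Attention Supervision

**Transcripts.** Each attention layer is either *observed* or *hidden*, and $U$ is the number of hidden layers. Run the model position by position, and within a position block by block. The *transcript* $Z_\theta(X)$ lists, in that order, the attended sets of the observed layers and the output tokens. We call its entries *decisions*, and we view a token as a singleton set.

**Sample Complexity.** A learner knows the architecture. It receives $m$ examples $(X,Z_{\theta^*}(X))$, with $X$ drawn i.i.d. from a distribution $\mathcal P$, and must predict the answer from a fresh $X$ alone. The pair $(\theta^*,\mathcal P)$ is *$k$-sparse* if almost surely every attended set in the transcript has at most $k$ elements. Every pair is $T$-sparse, and under unique-hard attention every pair is $1$-sparse. The sample complexity of a learner is the least sample size from which on its expected error is at most $\varepsilon$ for all $k$-sparse pairs.

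**Teacher Forcing.** A *teacher-forcing rule* $\mathrm{Cons}$ maps each realizable multiset of examples to some $\theta$ that reproduces all their transcripts.

## 3 Sample Complexity with Attention Maps

Throughout, let
$$D:=W\big(L\log(kW)+U\log T\big).$$

### 3.1 Upper Bound

Given an input $X$ and a transcript prefix $\zeta$, the *forced run* of $\theta$ uses the decisions in $\zeta$ in place of its own. In hidden layers it uses its own attention. This run assigns scores to the options of the next decision, which are positions or tokens. Option $a$ *beats* option $b$ if it has a larger score, or has an equal score and is preferred by the tie-breaking rule. Average-hard attention has no preferences. In every case, the model selects exactly the unbeaten options.

**Learning Algorithm.** The rule $\mathrm{Vote}$ applies $\mathrm{Cons}$ to $G$ independent subsamples, each keeping every example with probability $1/2$. On a test input it builds a transcript one decision at a time:

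1. Force all $G$ models to follow the prefix built so far.
2. Declare that $a$ beats $b$ if this holds for a strict majority of the models.
3. Append the set of unbeaten options, or a fixed default if this set is not a legal decision.

**Theorem 1 (Upper Bound).** *For every architecture, every $k$-sparse pair and every teacher-forcing rule, $\mathrm{Vote}$ with $G=O(\log(TW(m+1)))$ models reproduces the whole transcript of a fresh input, except with probability $CD/(m+1)$. Its sample complexity is therefore $O(D/\varepsilon)$.*

The learner does not need to know $k$. When $U=0$, the context length enters only through the number of models.

**Proof Sketch.** There are two steps.

**Step 1: Counting Comparisons.** In a forced run, a state in an observed layer reads at most $kW+1$ states of the layer below. A comparison between two options may still depend on exponentially many states. We show that only the fan-in of each layer matters, so $N$ comparisons have at most $(1+N/W)^W2^{O(D)}$ joint outcomes.

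**Step 2: One Witness per Example.** Call an example bad if the models trained without it often get one of its comparisons wrong, and choose one such comparison for each bad example. A model trained on a random half is correct on that half of the chosen comparisons, yet errs on a constant fraction of all of them. By Step 1, this is possible only if there are $O(D)$ bad examples. The number of comparisons per example plays no role. Appendices A and B give the proof. ∎

### 3.2 Lower Bound

Each term of $D$ is needed, already for classifiers.

**Theorem 2 (Lower Bound).** *Let $L\ge L_0$, $W\ge C_0L$, $T\ge kL$, $0\le U\le L$ and $\varepsilon\le1/16$. There is a classifier architecture with depth at most $L$, at most $W$ parameters and at most $U$ hidden layers for which every learner needs*
$$\Omega\!\left(\frac{W\big(L\log(kW/L)+U\log T\big)}{\varepsilon}\right)$$
*examples. The architecture uses average-hard attention. For $k=1$, any tie-breaking rule works.*

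For $W\ge L^2$ this is $\Omega(D/\varepsilon)$. For smaller $W$, the difference between $\log W$ and $\log(W/L)$ is the same as in the ReLU bounds of Bartlett et al. (2019).

**Proof Sketch.** We store the labels as base-$q$ digits in $\Theta(W)$ weights and extract one digit per block, without letting the observed maps depend on the labels. An FFN can do this with $q\approx\sqrt{W/L}$, and a hidden head can do it with $q\approx T$. An observed head can do it with $q\approx k$: it averages over a fixed segment in which each position compares the digit with a different threshold. Appendix C gives the three constructions. ∎

## 4 Other Learners and Other Supervision

### 4.1 Suboptimality of Teacher Forcing

A single consistent Transformer must get all comparisons of a test input right at once, whereas the vote needs only a majority on each. The cost of this difference is additive.

**Theorem 3 (Teacher Forcing).**

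1. *Every teacher-forcing rule has sample complexity $O((D+W\log(T/\varepsilon))/\varepsilon)$.*
2. *Let $W\ge C_0$ and $\varepsilon\le1/16$. There is a depth-2 classifier architecture with at most $W$ parameters, $k=1$ and $U=0$ on which some teacher-forcing rule needs $\Omega(W\log(T/\varepsilon)/\varepsilon)$ examples.*
3. *On the same architecture there is a teacher-forcing rule such that any ensemble of its outputs on subsamples, run with a plurality vote at each decision, needs $\Omega(W\log T/\varepsilon)$ examples.*

By Theorem 2 and part 2, part 1 is tight in the regime of the table. Part 3 covers the learner of Altabaa et al. (2026), with attended sets treated as extra tokens. Li (2026) gave a logarithmic gap between consistent and optimal CoT learners for an abstract class. For Transformers, the bounds of Yang et al. rule out a worst-case gap that grows with $T$ under token supervision, and attention supervision creates one. The proof is in Appendix D.

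### 4.2 Rationales

Full maps include the attention of positions that the output never reads, and it is tempting to omit these. For a classifier, define
$$S_L=\{T-1\},\qquad S_{\ell-1}=S_\ell\cup\bigcup_{i\in S_\ell}\bigcup_h M_{\ell,h,i}.$$
The *rationale* is the list of sets $M_{\ell,h,i}$ with $i\in S_\ell$. These are the edges followed by attention rollout (Abnar and Zuidema, 2020). Given the weights, the rationale and the inputs at $S_0$ determine the output.

**Theorem 4 (Rationales Do Not Help).** *Let $L\ge L_0$, $W\ge C_0L$, $T\ge8$ and $\varepsilon\le1/16$. There is a unique-hard classifier architecture with depth at most $L$ and at most $W$ parameters for which learning from labels and rationales needs $\Omega(WL\log(TW/L)/\varepsilon)$ examples.*

**Proof Sketch.** A worker position computes the label. Two further positions stand for the two possible answers. The one standing for the wrong answer attends to the worker and, as a result, lowers its own key. The output then attends to the other one, which never read the worker. So the rationale reveals the label and nothing else. See Appendix E. ∎

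### 4.3 ReLU Gates

Attention maps remove the context length but leave the factor $L$. Suppose now that $U=0$ and that the transcript also records, at each position, whether each ReLU has a positive input.

**Theorem 5 (Maps and Gates).** *With this supervision, every architecture has sample complexity $O(W\log(2L)/\varepsilon)$, for all $k$ and $T$. If $L\ge L_0$, $W\ge L^2$, $T\ge L$ and $\varepsilon\le1/16$, some unique-hard classifier architecture within these budgets needs $\Omega(W\log L/\varepsilon)$ examples.*

**Proof Sketch.** Once the gates are forced too, each comparison is the sign of one polynomial of degree $O(L)$. For the lower bound, each block multiplies a register by the difference between an input feature and a weight, using gates that do not depend on the labels. The output is then a parity of $\Theta(L)$ thresholds, and such parities shatter $\Omega(L\log L)$ points. See Appendix F. ∎

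## 5 Discussion

**Softmax Attention.** For a fixed softmax architecture, the best VC bound we know is $O(T^4)$ (Dooley et al., 2026). If the exact attention weights are observed, forced runs contain no exponentials, and our argument applies. Appendix G proves the following.

**Corollary 6 (Softmax).** *If the transcript contains all softmax attention weights, the sample complexity is $O(WL\log(TW)/\varepsilon)$. This is tight in the worst case for $L\ge L_0$, $W\ge L^2$, $T\ge L$ and $\varepsilon\le1/16$.*

**Open Problems.** Our results are statistical. They assume exact maps from a teacher with the learner's architecture, and they ignore the cost of computing $\mathrm{Cons}$. We leave two questions. (1) Theorem 3 shows that some teacher-forcing rules fail. Can a carefully chosen rule that returns a single Transformer be length-free? (2) Does length independence survive when a small fraction of the observed attention edges is wrong?

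## Appendix A. Technical Preliminaries

We use two published results.

- **Milnor (1964).** The common zero set in $\mathbb R^W$ of polynomials of degree at most $\Delta\ge1$ has at most $(2\Delta)^W$ connected components.
- **Blumer et al. (1989).** Consider a class of binary loss functions with growth function $\Gamma$, and let $m\ge8/\eta$. The probability that some member with mean above $\eta$ vanishes on $m$ i.i.d. examples is at most $2\Gamma(2m)2^{-\eta m/2}$.

We make the usual measurability assumptions. Since $1+x\le\frac2\lambda(1+\frac{\lambda x}2)$, we also have
$$\log(1+x)\le\lambda x+\log(2/\lambda)\qquad(x\ge0,\ 0<\lambda\le1).\tag{1}$$

A *test circuit* is a finite directed acyclic graph whose nodes have levels $1,\dots,\Lambda$. A node of level $r$ has at most $f_r$ children, where $f_r\ge1$, and all of them have lower level. For every node $g$ and every assignment $\sigma$ of bits to its proper descendants, the circuit specifies a polynomial $p_{g,\sigma}$ on $\mathbb R^W$ of degree at most $\Delta$. A parameter $\theta$ determines the bits from the bottom up by $\sigma_g=\mathbf 1[p_{g,\sigma}(\theta)>0]$.

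**Lemma 7 (Counting by Fan-In).** *As $\theta$ varies, the bits of any $N$ nodes take at most*
$$\big(4e\Delta(1+N/W)\big)^W\prod_{r=1}^\Lambda(16e\Delta f_r)^W$$
*joint values.*

*Proof.* **Step 1: General position.** Fix finitely many parameters that realize all bit patterns. Subtract from each $p_{g,\sigma}$ its own positive constant, small enough that no bit changes at these parameters. The image of a polynomial map $\mathbb R^W\to\mathbb R^{W+1}$ has measure zero. So we can choose the constants such that no $W+1$ of the polynomials have a common zero.

For a node set $A$, let $\bar A$ consist of $A$ and all its descendants. A *face over $A$* is a pair $(\sigma,Y)$, with $\sigma\in\{0,1\}^{\bar A}$ and $Y\subseteq\bar A$, for which
$$F(\sigma,Y):=\{\theta:\ (2\sigma_g-1)p_{g,\sigma}(\theta)\ge0\ \ \forall g\in\bar A,\quad p_{g,\sigma}(\theta)=0\ \ \forall g\in Y\}$$
is nonempty. General position gives $|Y|\le W$. Let $\Phi(A)$ be the number of faces. It bounds the number of bit patterns on $A$. If $\bar S\subseteq\bar A$, then a face over $A$ restricts to a face over $S$.

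**Step 2: Only $W$ nodes matter at a time.** We claim that
$$\Phi(A)\le(4\Delta)^W\sum_{S\subseteq A,\ |S|\le W}\Phi(S).\tag{2}$$
Given a face $(\sigma,Y)$, choose a maximal $Y'\supseteq Y$ with $F(\sigma,Y')\ne\emptyset$. Let $V$ be the common zero set of the $p_{g,\sigma}$ with $g\in Y'$. By maximality, no other $p_{g,\sigma}$ vanishes anywhere on $F(\sigma,Y')$. Hence $F(\sigma,Y')$ is both closed and open in $V$, and it contains a connected component of $V$.

Choose $S\subseteq A$ with $|S|\le W$ and $Y'\subseteq\bar S$. Record the following data:

- the set $S$ and the face $(\sigma|_{\bar S},Y')$, which together determine $V$;
- the component, for which there are at most $(2\Delta)^W$ choices;
- the subset $Y\subseteq Y'$, for which there are at most $2^W$ choices.

The record determines $\sigma$. Take any point $\theta$ of the component and proceed from the bottom up. For $g\in Y'$ the bit is recorded. For $g\notin Y'$ we have $p_{g,\sigma}(\theta)\ne0$, and its sign gives the bit. This proves (2).

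**Step 3: Recursion.** Let $\phi_r$ be the maximum of $\Phi(S)$ over sets $S$ of at most $W$ nodes of level at most $r$, so $\phi_0=1$. Given such an $S$, form $A$ by replacing each node of level $r$ with its children. Then $|A|\le Wf_r$ and $|\bar S\setminus\bar A|\le W$, so $\Phi(S)\le4^W\Phi(A)$. The set $A$ has at most $(ef_r)^W$ subsets of size at most $W$. By (2),
$$\phi_r\le(16e\Delta f_r)^W\phi_{r-1}.$$
Finally, apply (2) to the $N$ given nodes, which have at most $(e(1+N/W))^W$ subsets of size at most $W$. ∎

## Appendix B. Proof of the Upper Bound (Theorem 1)

### B.1 Comparisons

A *comparison* is a tuple $c=(X,\zeta,a,b)$. Here $\zeta$ is a transcript prefix whose attended sets have size at most $k$, and $a\ne b$ are options of the next decision. Its value $c(\theta)\in\{0,1\}$ says whether $a$ beats $b$ in the forced run of $\theta$. Let $\Pi(N)$ be the largest number of joint values of $N$ comparisons as $\theta$ ranges over $\mathbb R^W$.

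**Lemma 8 (Growth of Comparisons).** $\log\Pi(N)\le W\log(1+N/W)+O(D)$.

*Proof.* We build a test circuit for each comparison and take the disjoint union. Each position $i$ has a leaf, the *state node* $(0,i)$. For each block $\ell$ executed at $i$, we add the following nodes.

1. If layer $\ell$ is hidden, there is a *score node* for each head and each ordered pair of visible positions. It tests whether the first score exceeds the second. Its children are the state nodes of layer $\ell-1$ at $i$ and at those two positions.
2. There is one *attention node*. If layer $\ell$ is observed, its children are the state nodes of layer $\ell-1$ at $i$ and in the forced attended sets, at most $kW+1$ in all. Otherwise its children are the score nodes above and all visible state nodes of layer $\ell-1$, at most $WT^2+T$ in all.
3. There is a node for each ReLU unit, testing whether its input is positive. Its children are the attention node and the units in earlier layers of this FFN.
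4. The state node $(\ell,i)$ has the attention node and all units of this FFN as children.

Attention nodes and state nodes only collect dependencies, and they carry the zero polynomial.

Fixing the bits below $(\ell,i)$ fixes every attended set and ReLU gate on which that state depends. The tokens are fixed by $X$ and $\zeta$. Each block applies a constant number of successive affine maps, so the state is then a polynomial in $\theta$ of degree $O(\ell+1)$. Scores and ReLU inputs are likewise polynomials of degree $O(L)$. For bit assignments that no parameter realizes, use the zero polynomial.

A root with at most three state nodes as children tests the difference of the scores of $a$ and $b$. Depending on the tie-breaking rule, $c(\theta)$ is either the test that $a$ scores higher or the negation of the test that $b$ scores higher.

There are $O(L)$ levels. Of these, $U$ have fan-in $O(WT^2)$ and the others have fan-in $O(kW)$. Since $\Delta=O(L)$ and $L\le W$, Lemma 7 gives the claim. ∎

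An example $(X,Z)$ *reveals* the comparison $(X,\zeta,a,b)$ if $\zeta$ is a proper prefix of $Z$ and at least one of $a,b$ lies in the next decision of $Z$. An example reveals at most $N_c:=3WT(T+W)^2$ comparisons.

**Lemma 9 (Comparisons Determine the Transcript).** *Let $Z=Z_{\theta^*}(X)$. Then $Z_\theta(X)=Z$ if and only if $\theta$ agrees with $\theta^*$ on every comparison revealed by $(X,Z)$. If on each such comparison a strict majority of the models agrees with $\theta^*$, then $\mathrm{Vote}$ outputs $Z$.*

*Proof.* Suppose a forced run selects $M$. Then, among pairs meeting $M$, option $a$ beats $b$ exactly when $a\in M$ and $b\notin M$. Conversely, any relation with these values on the pairs meeting $M$ has exactly $M$ as its unbeaten set. Both statements follow by induction along $Z$. ∎

### B.2 Leave-One-Out Analysis

Fix $m+1$ examples from a $k$-sparse pair. For $J\subseteq[m+1]$, let $\theta_J$ be the output of $\mathrm{Cons}$ on the examples in $J$, and let $J$ be uniformly random. Call $i$ *bad* if example $i$ reveals a comparison $c_i$ with
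$$\Pr_J\big[c_i(\theta_J)\ne c_i(\theta^*)\ \big|\ i\notin J\big]\ge\tfrac14.$$
Let $I$ be the set of bad indices, fix one such $c_i$ for each $i\in I$, and put
$$E_J:=\{i\in I:c_i(\theta_J)\ne c_i(\theta^*)\}.$$
Then $\mathbb E|E_J|\ge|I|/8$. By Lemma 9, $E_J\cap J=\emptyset$. Moreover, $E_J$ takes at most $\Pi(|I|)$ different values $E$. Summing over these values,
$$\mathbb E\,2^{|E_J|}\le\sum_E2^{|E|}\Pr[J\cap E=\emptyset]\le\Pi(|I|).$$
Jensen's inequality, Lemma 8 and (1) with $\lambda=1/16$ now give
$$|I|/8\le\log\Pi(|I|)\le|I|/16+O(D).$$
Hence $|I|=O(D)$.

Let the test example be number $m+1$. By exchangeability, it is bad with probability $O(D)/(m+1)$. Suppose it is not bad. Then on each comparison it reveals, the $G$ models err independently, each with probability below $1/4$. By Hoeffding's inequality, at least half of them err with probability at most $e^{-G/8}$. Take $G=\lceil8\ln(N_c(m+1))\rceil$. By a union bound and Lemma 9, $\mathrm{Vote}$ then fails with probability at most $1/(m+1)$. ∎

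## Appendix C. Proof of the Lower Bound (Theorem 2)

The following lemma is the answer-shattering argument of Yang et al., stated for general supervision.

**Lemma 10.** *Suppose there are $N\ge2$ inputs such that every labeling $y\in\{0,1\}^N$ is realized by a teacher whose supervision on input $i$ depends on $y$ only through $y_i$. Then, for $\varepsilon\le1/8$, every learner needs at least $(N-1)/(16\varepsilon)$ examples.*

*Proof.* Put mass $1-8\varepsilon$ on the first input, spread the rest evenly, and draw $y$ uniformly. If $m\le(N-1)/(16\varepsilon)$, each of the other inputs is unseen with probability at least $1/2$. Its label is then independent of the data. So the expected error is at least $8\varepsilon/4>\varepsilon$. ∎

**Conventions.** All constructions have constant embedding dimension, one head per block, and residual connections. The input vector at position $p$ contains $1$, $p$, $p^2$ and the other features we name. These features are never modified. Work coordinates start at zero unless stated otherwise. A head is *idle* if it gives position $p$ the score $-p$ and has zero values, so that it always attends to position 0.

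Each construction involves finitely many inputs and labelings, so some constant $\kappa$ exceeds the absolute value of every state coordinate. Using $x=[x+\kappa]_+-\kappa$, an FFN with one hidden layer can overwrite work coordinates by affine functions of the state and of $v$ further ReLU units. Such a block has $O(v+1)$ parameters. Define
$$\mathrm{ge}(x)=2\big([x+\tfrac12]_+-[x]_+\big),\qquad \mathrm{eq}(x)=\mathrm{ge}(x)-\mathrm{ge}(x-1).$$
If $v\in\mathbb Z$ and $0\le\delta\le\frac12$, then $\mathrm{ge}(v+\delta)=\mathbf 1[v\ge0]$ and $\mathrm{eq}(v+\delta)=\mathbf 1[v=0]$.

**Parameter Encoding.** Let $q=2^B$ and $n=\lfloor cW\rfloor$ for a small $c$. Inputs are indexed by $(j,\rho,i)\in[n]\times[R]\times\{0,\dots,B-1\}$. Given a labeling $y$, put
$$d_{j,u}=\sum_i y_{j,u,i}\,2^i,\qquad r_{j,u}=\sum_{v=u}^R d_{j,v}(2q)^{u-v}.$$
Then
$$0\le r_{j,u}-d_{j,u}\le\frac{q-1}{2q-1}<\frac12,\qquad r_{j,u+1}=2q(r_{j,u}-d_{j,u}).$$
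Block 1 has an idle head. At a position carrying the index $j$, its FFN loads the register
$$r=\sum_{j'=1}^n r_{j',1}\,\mathrm{eq}(j-j'),$$
using $O(n)$ parameters. This equals $r_{j,1}$, or $0$ if $j=0$.

*Round $u$* must replace $r=r_{j,u}$ by $r_{j,u+1}$ and add $\mathbf 1[u=\rho]\,\mathrm{bit}_i(d_{j,u})$ to an accumulator $z$. After $R$ rounds we have $z=y_{j,\rho,i}$, and the output is $\mathbf 1[z-\frac12>0]$. If the observed maps do not depend on $y$, Lemma 10 gives the bound $\Omega(WRB/\varepsilon)$. We implement the rounds in three ways.

**(a) Rounds in the FFN.** All heads are idle, and the last position carries $j,\rho,i$. Block $u+1$ computes
$$d_{j,u}=\sum_{t=1}^{q-1}\mathrm{ge}(r-t),$$
updates $r$, and adds to $z$ the quantity
$$\sum_{t=0}^{q-1}\sum_{i'=0}^{B-1}\mathrm{bit}_{i'}(t)\,\mathrm{eq}\big(r-t+q(i-i')+qB(\rho-u)\big).$$
The integer part of the argument vanishes exactly when $t=d_{j,u}$, $i'=i$ and $u=\rho$. A round costs $O(q^2)$ parameters. We can therefore take $R=L-1$ and $q=\Theta(\sqrt{W/L})$, which gives $\Omega(WL\log(W/L)/\varepsilon)$.

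**(b) Rounds by Averaging.** Let $k\ge2$, $B=\lfloor\log k\rfloor$ and $R=L-2$. The sequence ends with segments $1,\dots,R$ of $q$ positions each, followed by the last position, which forms segment $R+1$. These fit because $T\ge kL$. Any earlier positions are singleton segments numbered $\dots,-1,0$.

Each position carries its segment number $u$ and $u^2$. Position $t\in\{0,\dots,q-1\}$ of a segment $u\in[R]$ also carries $j$, $t$ and
$$t'=\begin{cases}t&\text{if }u=\rho\text{ and }\mathrm{bit}_i(t)=1,\\-1&\text{otherwise.}\end{cases}$$
The FFNs of blocks $2,\dots,R+1$ write two messages and reset $r$ and $z$ to zero. The messages are
$$\mu=2q\big(r+1-q\,\mathrm{ge}(r-t)\big),\qquad \nu=z+q\,\mathrm{eq}(r-t').$$

The head of block 2 is idle. In blocks $3,\dots,R+2$, a position in segment $u$ gives the score $2(u-1)u'-u'^2$ to positions in segment $u'$. It thus attends to all of segment $u-1$, or to the visible part of its own segment if there is no earlier one. The head adds the average of $(\mu,\nu)$ to $(r,z)$. These maps are $k$-sparse and do not depend on $y$. The last FFN changes nothing.

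Suppose that, before the FFN of block $u+1$, all positions of segment $u$ hold $r=r_{j,u}$ and a common accumulator $z$. This is true for $u=1$. The average of $q\,\mathrm{ge}(r-t)$ over the segment is $d_{j,u}+1$, so $\mu$ averages to $r_{j,u+1}$. Likewise, $\nu$ averages to $z+\mathbf 1[u=\rho]\,\mathrm{bit}_i(d_{j,u})$. So the next head delivers the result of round $u$ to segment $u+1$. This gives $\Omega(WL\log k/\varepsilon)$.

**(c) Rounds by Retrieval.** This is the Recursive Retrieval Machine of Yang et al., arranged for reuse in Appendix E. Let $B=\lfloor\log(T-4)\rfloor$. Each position $p$ carries $\mathrm{bit}_i(p)$ and $\rho$. One *worker* position $w\ge q$ carries $j$, and all other positions carry the index 0.

In block $u+1$, the head gives position $p$ the score $2rp-p^2=r^2-(r-p)^2$. At the worker, the unique maximizer is $p=d_{j,u}$. The head copies $p$ and $b=\mathrm{bit}_i(p)$ to scratch coordinates. The FFN sets $r\leftarrow2q(r-p)$, adds $\mathrm{eq}(2(\rho-u)+b-1)$ to $z$, and clears the scratch coordinates. Every other position attends to position 0 and keeps $r=z=0$.

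For $U\ge1$, take $w=T-1$ and $R=\min(U,L-1)$, and hide these $R$ layers. This gives $\Omega(WU\log T/\varepsilon)$.

The largest of the three bounds is at least a third of their sum. In (a) and (c) all maximizers are unique, so tie-breaking is irrelevant there. ∎

## Appendix D. Proof of the Teacher-Forcing Bounds (Theorem 3)

### D.1 Upper Bound

By Lemma 9, the loss $\mathbf 1[Z_\theta(X)\ne Z]$ is determined by at most $N_c$ comparisons. By Lemma 8, its growth function on $k$-sparse examples satisfies
$$\log\Gamma(2m)\le\log\Pi(2mN_c)\le W\log(1+m/W)+O(D+W\log T).$$
By (1) with $\lambda=\varepsilon/8$, this is at most $\varepsilon m/8+O(D+W\log(T/\varepsilon))$.

Apply the bound of Blumer et al. with $\eta=\varepsilon/2$. For $m\ge C(D+W\log(T/\varepsilon))/\varepsilon$, with probability at least $1-\varepsilon/2$ every consistent $\theta$ has error at most $\varepsilon/2$. This proves part 1.

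### D.2 Lower Bounds

**Construction.** An input is a pair $(j,A)$, where $j\in[n]$, $n=\lfloor cW\rfloor$, and $A$ is a set of at most $T-1$ positive integers. Positions $1,\dots,|A|$ carry the elements $t\in A$, and later positions carry $t=-1$. The last position carries $j$, and all others carry the index 0. Given integers $a_1,\dots,a_n\ge0$, block 1 loads $(a,a^2)=(a_j,a_j^2)$ at the last position and $(0,0)$ elsewhere.

In block 2, position 0 has score 0, and a position carrying $t$ has score
$$1-2(a-t)^2=\langle(1,a,a^2),\,(1-2t^2,\,4t,\,-2)\rangle.$$
The key entries are input features. The value is the indicator of not being position 0, and the output is the retrieved value. So the model outputs $\mathbf 1[a_j\in A]$. Whenever it outputs 0, every attended set is $\{0\}$.

The teacher has $a_1=\dots=a_n=0$. Any model of this form that outputs 0 on the sample therefore reproduces all transcripts. We now apply two standard adversarial rules, following Daniely et al. (2015) and Auer and Ortner (2007). On all other samples the rules return any consistent parameter.

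**The Term $\log T$.** Let $N=\lfloor\log T\rfloor$. For $0\le i<N$, let $A_i=\{0\le t<2^N:\mathrm{bit}_i(t)=1\}$, which has at most $T-1$ elements. Put mass $1-4\varepsilon$ on $(1,\emptyset)$ and spread the rest evenly over the $nN$ inputs $(j,A_i)$.

The rule sets $a_j=\sum_i 2^i$, summed over those $i$ for which $(j,A_i)$ is unseen. It is consistent, and it errs on every unseen $(j,A_i)$. If $m\le nN/(8\varepsilon)$, each such input is unseen with probability at least $1/2$, so the expected error is at least $2\varepsilon$.

An input unseen in the sample is unseen in every subsample. On it, every model of an ensemble attends away from position 0 in the last attention decision. So does their plurality, and the output is 1. This proves part 3.

**The Term $\log(1/\varepsilon)$.** Let $N=\lfloor1/(4\varepsilon)\rfloor\ge4$, and use the uniform distribution on the inputs $(j,\{t\})$ with $t\in[N]$. The rule sets $a_j$ to some $t$ for which $(j,\{t\})$ is unseen, or to 0 if there is none.

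If $m\le\frac12nN\log(N/2)$, the expected number of unseen inputs with index $j$ is
$$N\big(1-\tfrac1{nN}\big)^m\ge N4^{-m/(nN)}\ge2.$$
The events of being unseen are pairwise negatively correlated, so the variance of this number is at most its mean. By Chebyshev's inequality, it is positive with probability at least $1/2$. The expected error is thus at least $1/(2N)\ge2\varepsilon$.

The larger of the two bounds gives part 2. ∎

## Appendix E. Proof of the Rationale Lower Bound (Theorem 4)

Use construction (c) of Appendix C with $R=L-3$ and worker $w=T-4$. Let $p_0=T-3$, $p_1=T-2$ and $o=T-1$. The inputs also carry the indicators $\chi_0,\chi_w,\chi_{p_0},\chi_{p_1}$ of the corresponding positions. After block $L-2$, the worker holds the label $z=y$. All other positions hold $z=0$ and have attended only to position 0.

In block $L-1$, use
$$\text{query }(\chi_{p_0}-\chi_{p_1},\,1),\qquad\text{key }(2z-\chi_w,\ \chi_0/2),\qquad\text{value }\chi_w,$$
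and store the result in a coordinate $e$. Position $p_b$ gives the score $(1-2b)(2y-1)$ to the worker, $1/2$ to position 0, and $0$ to the rest. So $p_{1-y}$ attends to the worker and gets $e=1$. Every other position attends to position 0 and gets $e=0$.

In block $L$, use the constant query 1, the key $\chi_{p_0}+\chi_{p_1}-2e+\chi_0/2$, and the value $\chi_{p_1}$. Position $o$ attends to $p_y$, retrieves $y$, and outputs it.

Thus $S_{L-1}=\{o,p_y\}$, and $S_\ell=\{o,p_y,0\}$ for $\ell\le L-2$. Below block $L$, every attended set in the rationale is $\{0\}$. The rationale is therefore a function of the label, and Lemma 10 gives $\Omega(WL\log T/\varepsilon)$. Construction (a) has a constant rationale and gives $\Omega(WL\log(W/L)/\varepsilon)$. Take the larger of the two. ∎

## Appendix F. Proof of the Bounds with Gates (Theorem 5)

### F.1 Upper Bound

Treat each gate as a decision between "off" with score 0 and "on" with the ReLU input as its score. Ties go to "off". In a forced run all earlier gates and attended sets are fixed, so each comparison is one polynomial test of degree $O(L)$, or its negation. Lemma 7 with a single level gives
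$$\log\Pi(N)\le W\log(1+N/W)+O(W\log(2L)).$$
Lemma 9 and Appendix B.2 now apply with $W\log(2L)$ in place of $D$.

### F.2 Lower Bound

The next lemma is modelled on the coin-weighing construction of Lindström (1965).

**Lemma 11 (Parities of Thresholds).** *Let $b\ge1$ and $R=2^{4b+1}$. There are a set $\Xi$ of size $b2^{4b}$ and functions $t_1,\dots,t_R:\Xi\to[2^b]$ such that every function $\Xi\to\mathbb F_2$ equals $\sum_u\mathbf 1[t_u\le\tau_u]\bmod2$ for some integers $0\le\tau_u<2^b$.*

*Proof.* Let $\Xi=[b]\times\mathbb F_2^{4b}$. A function on $\Xi$ is a $b$-tuple of multilinear polynomials in $x\in\mathbb F_2^{4b}$. So each monomial $x^S=\prod_{i\in S}x_i$ has a coefficient vector in $\mathbb F_2^b$. Fix a Gray code, that is, indices $c_1,\dots,c_{2^b-1}\in[b]$ whose partial sums of unit vectors $\sum_{v\le\tau}\mathbf e_{c_v}$ run through $\mathbb F_2^b$ as $\tau=0,\dots,2^b-1$.

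For each $S$ with $|S|\ge b$, choose distinct $\alpha_1,\dots,\alpha_{2^b-1}\in\mathbb F_2^S$. Put $t_S(c,x)=v$ if $c=c_v$ and $x|_S=\alpha_v$, and put $t_S=2^b$ elsewhere. The indicator of $x|_S=\alpha$ equals $x^S$ plus monomials of lower degree. So a suitable $\tau$ gives $\mathbf 1[t_S\le\tau]$ any desired coefficient vector at $x^S$, and all its other monomials have lower degree.

For each $S$ with $|S|<b$, use $b$ functions. The $c$-th equals 1 on $\{(c,x):x^S=1\}$ and 2 elsewhere. Thresholds in $\{0,1\}$ then set the coefficient vector of $x^S$ and affect no other.

Choosing thresholds in order of decreasing $|S|$ matches any target. By Hoeffding's inequality, at most $e^{-b/2}2^{4b}$ sets have $|S|<b$. So we used at most $(1+be^{-b/2})2^{4b}\le R$ functions. Pad with arbitrary functions and threshold 0. ∎

**Construction.** Choose the largest $b$ with $R=2^{4b+1}\le L$, and let $n=\lfloor cW/L\rfloor$. Inputs are pairs $(j,\xi)\in[n]\times\Xi$. Given a labeling, let $\tau_{u,j}$ be the thresholds that realize it on $\{j\}\times\Xi$, and put $\tau_{u,0}=0$. Every position carries $j$. Position $u-1$ carries $t_u(\xi)$ for $u\in[R]$, and any later positions carry 1. A register $z$ starts at 1 at the last position and at 0 elsewhere.

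In block $u$, the head uses the score $2(u-1)p-p^2$, so the last position fetches $t=t_u(\xi)$ into a scratch coordinate. For an integer $g$ and $|z|<\kappa$,
$$[z+\kappa(2g+1)]_+-[\kappa(2g+1)]_+=z\,\mathbf 1[g\ge0],$$
and both gates equal $\mathbf 1[g\ge0]$. Summing this expression over $g=t-v$ for $v\in[2^b]$ gives $zt$. Summing it over $g=j-j'$ for $j'\in[n]$, with weights $\tau_{u,j'}-\tau_{u,j'-1}$, gives $z\tau_{u,j}$. So the FFN can set
$$z\leftarrow z\,(t-\tau_{u,j}-\tfrac12)$$
and clear the scratch coordinate. The copying units $[x+\kappa]_+$ are always on. Hence no gate and no map, at any position, depends on the labeling.

The final $z$ is negative exactly when $\sum_u\mathbf 1[t_u(\xi)\le\tau_{u,j}]$ is odd, so the output $\mathbf 1[-z>0]$ is the label. There are $O(R(n+2^b))$ parameters. Since $2^b\le L^{1/4}$ and $W\ge L^2$, this is at most $W$ for small $c$ and large $L_0$. We have shattered $nb2^{4b}=\Omega(W\log L)$ inputs, and Lemma 10 applies. ∎

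## Appendix G. Proof of the Softmax Bound (Corollary 6)

**Upper Bound.** An attention decision is now a weight vector $\alpha$. A forced run with scores $s$ produces $\alpha$ exactly when $s(p)-s(0)=\ln(\alpha_p/\alpha_0)$ for all visible $p$. As revealed comparisons, use the two tests of whether $s(p)-s(0)$ lies strictly above, or strictly below, this value. The teacher gives 0 on both.

Let $\mathrm{Vote}$ take the median of $s(p)-s(0)$ over the models and then apply the softmax. If a strict majority is correct on each test, every median is correct, so Lemma 9 holds. A forced head is a fixed linear combination of at most $T$ values, so Lemma 8 holds with $k=T$ and $U=0$. Appendix B.2 then applies unchanged.

**Lower Bound.** In constructions (a) and (b) of Appendix C, the scores depend only on unmodified input features. Their softmax weights therefore do not depend on the labeling. As the scores are scaled up, these weights converge to the average-hard weights. The FFNs are continuous, the outputs have margin $1/2$, and there are finitely many inputs and labelings. So a large enough scale preserves all outputs.

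With $k=\lfloor T/L\rfloor$, Lemma 10 gives $\Omega(WL\log(kW/L)/\varepsilon)$. For $W\ge L^2$ this is $\Omega(WL\log(TW)/\varepsilon)$. ∎
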